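# Order-Tight Worst-Case Bounds for Whittle-Like Age Scheduling over Nonnegatively Correlated Markov Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang et al. recently proposed a closed-form Whittle-like index for minimizing the age of information (AoI) when $K$ of $M$ devices transmit in each slot. The channels are independent, nonnegatively correlated Gilbert–Elliott channels with known parameters, observed only through transmission outcomes. We determine how far this policy can be improved. For $M/K\ge2$, its worst-case ratio to the optimal average AoI is $\Theta(\sqrt{M/K})$ over all such channels and $\Theta(\log^2(M/K))$ over identical channels. Both losses are avoidable. We derive an explicit lower bound for all causal policies and prove that scheduling by a weighted product of belief and AoI is always within a factor $7/3$ of it. The same bound shows that, for identical channels and $K$ dividing $M$, no policy improves on Round Robin by more than a factor $2-\omega$, where $\omega$ is the stationary probability of the GOOD state. As a bound depending only on $\omega$, this is best possible.

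## I. Introduction

Time-critical Internet of Things applications need fresh status updates, and freshness is commonly measured by the age of information (AoI). When many devices share a few channels, a scheduler must decide whose update is worth sending. If the channels are time-correlated and hidden, it must weigh the AoI of each device against its belief that the transmission will succeed.

Wang et al. [1] treat this problem as a partially observable restless bandit. Since they obtain Whittle's index only numerically for channels with memory, they derive a closed-form *Whittle-like index* and recommend it for large, resource-constrained networks. In their simulations it is nearly optimal and clearly better than Round Robin. They prove no performance guarantee for it.

In this paper, we determine how much this index can lose, and we bound how much any scheduler can gain. We work in the model of [1] and write $n=M/K$. The contributions are as follows.

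- We show that, for $n\ge2$, the worst-case approximation ratio of the Whittle-like index policy is $\Theta(\sqrt n)$, and $\Theta(\log^2n)$ if the channels are identical. The upper bounds hold for every finite system. The matching examples exist for every $K$ and use channels whose memory grows with $n$.
- We derive an explicit lower bound on the AoI and give a closed-form index policy within a factor $7/3$ of it. For identical channels, this is the myopic policy that [1] uses as a baseline.
- For identical channels and integer $n$, we prove that Round Robin is within a factor $2-\omega$ of optimal, however long the channel memory is.

Section II reviews related work and Section III gives the model. Section IV presents the results, and Section V contains the detailed proofs. Section VI evaluates the bounds on an example, and Section VII concludes.

## II. Related Work

### A. Scheduling for AoI Minimization

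For memoryless channels, Kadota et al. [2] proved a universal lower bound and showed that randomized scheduling with square-root rates is 2-optimal. Kadota and Modiano [3] bounded a max-weight policy by comparing it with the randomized one, and Talak et al. [4] obtained a factor 4 under general interference. We borrow the square-root rates from [2] and the comparison argument from [3]. The lower bound in [2] uses the fact that a fixed fraction of attempts succeeds, which is false when the scheduler can exploit memory. The factor $2-\omega$ between policies without and with feedback appears, for a memoryless energy-harvesting link, in Feng and Yang [5].

### B. Markov Channel

Yao et al. [6] established a belief-threshold structure for one energy-constrained link. Index policies for several devices were studied in [7] and [1]. We know of no published approximation guarantee for the model of [1] that is uniform in the channel parameters. From [1] we use only the model and the definition of the index.

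### C. Restless Multi-Armed Bandit

The relaxation and index heuristic are due to Whittle [8]. For throughput over hidden two-state channels, Liu and Zhao [9] computed Whittle's index. Guha et al. [10] gave a $(2+\epsilon)$-approximation for that objective and showed that the myopic policy can lose a factor linear in the number of arms. Like theirs, our bound on the optimum is a dual certificate checked one attempt at a time. Ours must also handle an unbounded AoI that survives failed attempts.

## III. System Model

There are $M$ devices, and at most $K<M$ transmit in each slot. Their channels are independent two-state Markov chains. Channel $i$ stays GOOD with probability $\alpha_i\in(0,1)$ and stays BAD with probability $\beta_i\in(0,1)$, where $\alpha_i+\beta_i\ge1$.

Let $u_i(t)\in\{0,1\}$ indicate an attempt. An attempt succeeds exactly when the channel is GOOD. The AoI $\delta_i$ becomes 1 after a success and otherwise grows by 1. A policy may use the channel parameters, past actions and outcomes, and randomization. The belief $\theta_i(t)$ is the conditional probability that channel $i$ is GOOD in slot $t$. Each device starts in state $(\delta_i,\theta_i)=(1,\alpha_i)$, as after a success in slot 0.

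For a horizon $T$, write $\langle X\rangle=\frac1T\sum_{t=1}^T\mathbb E X(t)$. The cost of a policy is
$$J=\limsup_{T\to\infty}\sum_i\langle\delta_i\rangle,$$
and $J^*$ is its infimum over policies.

Dropping the device index, define
$$\lambda=\alpha+\beta-1,\quad \varepsilon=1-\lambda,\quad \omega=\frac{1-\beta}{\varepsilon},\quad q=1-\alpha=(1-\omega)\varepsilon,$$
$$\kappa=\frac{1-\omega}{\omega},\qquad B=\frac{\kappa\lambda}{\varepsilon},\qquad G=B+\frac1\omega=1+\frac\kappa\varepsilon .$$
Thus $\lambda$ is the channel memory and $\omega$ is the stationary probability of GOOD. We also use the state variables
$$y=1-\theta/\omega,\qquad z=\theta\delta,\qquad \zeta=z/\omega=\delta-\delta y .$$

Let $k\ge1$ be the number of slots since the last attempt. A device is on one of two branches.

- On the *good branch*, its last attempt succeeded. Then $\delta=k$ and $y=-\kappa\lambda^k$, so $\theta=\theta_k:=\omega+(1-\omega)\lambda^k$.
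- On the *bad branch*, its last attempt failed. Then $\delta>k$ and $y=\lambda^k$.

We write $x_+=\max\{x,0\}$, and $X\lesssim Y$ means $X\le CY$ for an absolute constant $C$. Logarithms are natural.

## IV. Performance Limits of Index Policies

We first derive conservation laws and a lower bound. We then compare three policies with that bound.

### A. Conservation Laws

**Lemma 1.** *For every policy, device and horizon,*
$$\langle uz\rangle\le1,\qquad \langle uz(\delta+1)\rangle\le2\langle\delta\rangle,\qquad \langle\delta y\rangle\le B,\qquad\langle y\rangle\le0 .$$
*If $J<\infty$, then $\langle uz\rangle\to1$ and $\langle\delta y\rangle\to B$ as $T\to\infty$.*

*Proof.* Given the history and the action, the expected next values of $\delta$, $\delta(\delta-1)$ and $\delta y$ are
$$\delta+1-uz,\qquad \delta(\delta-1)+2\delta-uz(\delta+1),\qquad \lambda(\delta+1)y+\kappa\lambda uz .$$
Telescoping the first gives $\langle uz\rangle=1-(\mathbb E\delta(T+1)-1)/T$. Telescoping the second gives the second inequality. Since $\mathbb Ey(t)=-\kappa\lambda^t\le0$, the third gives
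$$\mathbb E[\delta y](t)=\kappa\sum_{s<t}\lambda^{t-s}\,\mathbb E[uz](s)-\kappa t\lambda^t. \tag{1}$$
Hence $\langle\delta y\rangle\le B\langle uz\rangle\le B$.

On every sample path, $\delta(T)^2\le2\sum_{t\le T}\delta(t)$. So $J<\infty$ implies $\mathbb E\delta(T)=O(\sqrt T)$, and therefore $\langle uz\rangle\to1$. Averaging (1) and using dominated convergence gives $\langle\delta y\rangle\to B$. ∎

### B. Lower Bound for the Relaxed Problem

For $\tau\ge1$ and $\lambda>0$, let
$$H(\tau)=\sum_{j\ge1}\varepsilon\lambda^{-j}\left(\tau-j+\tfrac12\right)_+^2,\qquad \mu(\tau)=\frac{\tau^2}{\tau^2+H(\tau)} .$$
Set $\mu=0$ when $\lambda=0$. Let $\tau_i=\max\{1,\gamma\sqrt{\omega_i}\}$, with $\gamma$ chosen so that $\sum_i1/\tau_i=K$. Define
$$L_i=\frac12+\frac{\tau_i}{2\omega_i}+\mu_i(\tau_i)\Big(B_i+\frac{\kappa_i}2\Big),\qquad L=\sum_iL_i .$$

**Theorem 1.** *Every policy has $J\ge L$. This remains true under the relaxed constraint $\limsup_T\sum_i\langle u_i\rangle\le K$.*

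The proof, in Section V-A, combines Lemma 1 with an inequality that holds at every attempt. For memoryless channels and $K=1$, $L$ is the bound of [2]. It is no larger than the relaxed optimum computed numerically in [1], but its explicit form allows uniform comparisons.

### C. Weighted Myopic Policy

The *weighted myopic policy* schedules the $K$ devices with the largest values of $(\tau_i/\omega_i)\theta_i\delta_i$. For $K=1$, it ranks devices by $\theta_i\delta_i/\sqrt{\omega_i}$. If all $\omega_i$ are equal, it is the myopic policy of [1].

**Theorem 2.** *The cost of the weighted myopic policy satisfies*
$$J_{\rm WM}\le U:=\sum_i\Big(B_i+\frac{\tau_i}{\omega_i}\Big)\le\frac73L .$$
*In particular, $\frac37U\le J^*\le U$.*

The proof is in Section V-B.

### D. Round Robin Policy

**Theorem 3.** *Suppose that the channels are identical and $n=M/K$ is an integer. Then the cost $J_{\rm RR}$ of Round Robin satisfies*
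$$J_{\rm RR}-J^*\le\tfrac12M\kappa n,\qquad J_{\rm RR}\le(2-\omega)J^* .$$
*For each $\omega$, no smaller factor is valid for all $\lambda$, $M$ and $K$.*

The proof is in Section V-C. Channel memory therefore does not raise the largest possible gain from adaptive scheduling above its memoryless value.

### E. Whittle-Like Index Policy

With $m=(1-\theta)/(1-\beta)$, the functions of [1, Section IV-D] are
$$F_1(\delta,\theta)=\frac{\delta(\delta+1)/2+m\big(\delta+\frac1{1-\beta}\big)}{\delta+m},\qquad F_2(\delta,\theta)=\frac{1+m}{\delta+m}.$$
With $\theta'=1-\beta+\lambda\theta$, the Whittle-like index is
$$W=\frac{F_1(\delta+1,\theta')-F_1(\delta,\theta)}{F_2(\delta,\theta)-F_2(\delta+1,\theta')} .$$
The policy schedules the $K$ devices with the largest indices. We denote its cost by $J_{\rm WL}$. All statements hold for any tie-breaking rule.

**Lemma 2.** *We have $W=(1-y)N/D$, where*
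$$N=\frac{\delta(\delta+1)}2+\frac{\kappa\delta}\varepsilon-\frac{\lambda(\kappa+y)}{\varepsilon^2},\qquad D=G+\Big(\delta+\frac\lambda\varepsilon\Big)y .$$

*Proof.* Here $m=(\kappa+y)/\varepsilon$, and an idle step changes $m$ to $m-y$. It therefore increases $\delta+m$ by $1-y$, and it increases the numerator $P$ of $F_1$ by $(1-y)(\delta+G)$. After clearing the common denominator, the numerator of $W$ is $(1-y)[(\delta+G)(\delta+m)-P]=(1-y)N$. Its denominator is $(1+m)(1-y)+y(\delta+m)=D$. ∎

**Theorem 4.** *For all $M,K$ with $n=M/K\ge2$,*
$$\sqrt n\ \lesssim\ \sup\frac{J_{\rm WL}}{J^*}\ \lesssim\ \sqrt n,$$
*where the supremum is over all channel parameters allowed in Section III. The lower bound holds with two classes of channels, both with $\omega=1/2$.*

**Theorem 5.** *For all $M,K$ with $n\ge2$, the supremum over identical channels satisfies*
$$\log^2n\ \lesssim\ \sup\frac{J_{\rm WL}}{J^*}\ \lesssim\ \log^2n .$$

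The proofs are in Sections V-E and V-F. The two losses have different causes.

- The index is derived as if a device retransmitted until it succeeded. At large AoI it is therefore about $\delta^2/(2G)$, which starves slowly varying channels.
- After a failure, the term $\delta y$ in $D$ keeps the index low for logarithmically many mixing times.

Both examples depend only on $n$. For large fixed $n$, the policy is therefore not asymptotically optimal as $M$ and $K$ grow in proportion.

## V. Technical Proofs of Main Results

### A. Proof of Theorem 1

**Lemma 3.** *Fix $\tau\ge1$ and let $\mu=\mu(\tau)$. Consider an attempt made at AoI $\delta$, $k$ slots after the previous one. Let $z_1,\dots,z_k=z$ be the values of $z$ in these $k$ slots, and let $Y=2\sum_{l\le k}z_l-z$. Then*
$$F:=\mu Y+(1-\mu)\omega z\delta+\tau^2-2\tau z\ge0 .$$

*Proof.* If $\lambda=0$, then $F=(\tau-z)^2$. Assume $\lambda>0$, so that $0<\mu<1$.

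*Good branch.* Since $z_l\ge l\theta_k$, we have $Y\ge\theta_kk^2$ and
$$F\ge(\tau-\theta_kk)^2-\theta_kk^2(1-\omega)(\lambda^k-\mu). \tag{2}$$
Let $r$ be the largest integer with $r-\frac12<\tau$. Then $H\le\tau^2(\lambda^{-r}-1)$, so $\mu\ge\lambda^r$. This settles the case $k\ge r$.

If $k<r$, then $r-k\le2(\tau-k)$, and
$$k(\lambda^k-\mu)\le k(r-k)\varepsilon\lambda^k\le2(\tau-k)(1-\lambda^k).$$
The term subtracted in (2) is thus at most $2(\tau-k)k(1-\theta_k)$. This is at most $\big((\tau-k)+k(1-\theta_k)\big)^2=(\tau-\theta_kk)^2$.

*Bad branch.* Put $b=\omega\delta$, $p_j=\varepsilon\lambda^{k-j}$ and $R_j=j-\frac12$ for $1\le j\le k$. Then $\sum_jp_j=1-\lambda^k$ and $z=b\sum_jp_j$. Expanding $1-\lambda^l$ as a geometric sum in $z_l=\omega(1-\lambda^l)(\delta-k+l)$ gives
$$Y=\omega\sum_jp_j\big[(2j-1)\delta-j(j-1)\big]\ge\sum_jp_jR_j(2b-\omega R_j).$$
For $0\le R\le\delta$, we have $R(2b-\omega R)\ge b^2-(b-R)_+^2$. To see this, use $\omega\le1$ if $R\le b$, and $\omega R\le b$ otherwise. Hence
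$$F\ge\lambda^k\tau^2+\sum_jp_j\big[(b-\tau)^2-\mu(b-R_j)_+^2\big].$$
Since $(b-R)_+\le|b-\tau|+(\tau-R)_+$, the Cauchy–Schwarz inequality gives
$$(b-R)_+^2\le\frac{(b-\tau)^2}{\mu}+\frac{(\tau-R)_+^2}{1-\mu}.$$
Therefore $F\ge\lambda^k\big[\tau^2-\mu H/(1-\mu)\big]=0$. ∎

To prove the theorem, assume $J<\infty$. Summing Lemma 3 over the attempts of one device up to time $T$ yields
$$\mu\big(2\langle z\rangle-\langle uz\rangle\big)+(1-\mu)\omega\langle uz\delta\rangle+\tau^2\langle u\rangle\ge2\tau\langle uz\rangle .$$
Substitute $\langle z\rangle=\omega(\langle\delta\rangle-\langle\delta y\rangle)$, apply Lemma 1, and take $\tau=\tau_i$. This gives
$$\langle\delta_i\rangle\ge L_i+\frac{\tau_i^2}{2\omega_i}\Big(\frac1{\tau_i}-\langle u_i\rangle\Big)-o(1).$$
We may replace $\tau_i^2/\omega_i$ by $\gamma^2$. Indeed, either they are equal, or $\tau_i=1$, $1/\omega_i\ge\gamma^2$ and the bracket is nonnegative. Summing over $i$ and using $\sum_i1/\tau_i=K$ proves the theorem. ∎

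### B. Proof of Theorem 2

The vector $(1/\tau_i)_i$ lies in $[0,1]^M$ and sums to $K$. Choosing the $K$ largest indices therefore ensures, in every slot,
$$\sum_iu_i\frac{\tau_i}{\omega_i}z_i\ge\sum_i\frac{z_i}{\omega_i}=\sum_i(\delta_i-\delta_iy_i).$$
Averaging and applying Lemma 1 gives $J_{\rm WM}\le U$.

It remains to show $3(B+\tau/\omega)\le7L_i$ for each device. This is clear if $\lambda=0$. Otherwise let $x=\tau\varepsilon/\lambda$. For $s\in[j-1,j]$,
$$\varepsilon\lambda^{-j}=\frac x\tau\Big(1+\frac x\tau\Big)^{j-1}\le\frac x\tau e^{xs/\tau}.$$
By convexity of $(\tau-s)_+^2$, we obtain $H\le\frac x\tau\int_0^\tau e^{xs/\tau}(\tau-s)^2ds$. Evaluating the integral gives
$$\mu\ge\frac{x^2}{2(e^x-1-x)} .$$
Since $\tau/\omega\ge xB$, we have $7L_i-3(B+\tau/\omega)\ge B(x/2+7\mu-3)$. It suffices to prove that
$$f(x):=(6-x)(e^x-1-x)/x^2\le7\quad\text{for }0<x<6 .$$
The power series of $f$ is $\sum_{j\ge0}(4-j)x^j/(j+2)!$. For $x\le4$, this is at most $3+2+\frac43+\frac8{15}<7$. On $[4,6)$, $f(x)\le(6-x)e^x/x^2$. The logarithmic derivative of this bound is $-(x-3)(x-4)/(x(6-x))\le0$, so $f(x)\le e^4/8<7$. ∎

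### C. Proof of Theorem 3

Round Robin makes an attempt for each device every $n$ slots. In steady state, the last $j$ attempts have all failed with probability $(1-\omega)\big(1-\omega(1-\lambda^n)\big)^{j-1}$. Summing over $j\ge1$ gives
$$\frac{J_{\rm RR}}M=\frac{n+1}2+\frac{\kappa n}{1-\lambda^n}=\frac12+\frac n{2\omega}+\frac{\kappa n\lambda^n}{1-\lambda^n}+\frac{\kappa n}2. \tag{3}$$
Here $\tau_i=n$. For $\lambda>0$, the bound $n-j+\frac12\le n$ and summation by parts give
$$n^2+H\le n\Big[n+\sum_{j=1}^n(\lambda^{-j}-\lambda^{1-j})\big(n-j+\tfrac12\big)\Big]=\frac{n(1+\lambda)(\lambda^{-n}-1)}{2\varepsilon}.$$
Since $B+\kappa/2=\kappa(1+\lambda)/(2\varepsilon)$, it follows that $\mu(B+\kappa/2)\ge\kappa n\lambda^n/(1-\lambda^n)$. This also holds for $\lambda=0$.

Theorem 1 and (3) now give $J_{\rm RR}-J^*\le M\kappa n/2$. Because $J^*\ge Mn/(2\omega)$, this difference is at most $(1-\omega)J^*$.

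For sharpness, take $\lambda=0$ and $K=1$. As in [2], serve the devices cyclically, each until it succeeds. The time between deliveries of a device has mean $M/\omega$ and variance $M(1-\omega)/\omega^2$. Its average AoI is therefore $\frac12+\frac{M+1-\omega}{2\omega}$. The ratio of (3) to this value tends to $2-\omega$ as $M\to\infty$. ∎

### D. Properties of the Whittle-Like Index

Let $S_k=k(k+1)/2$ and $s_j=(1-\lambda^j)/\varepsilon$. Substituting $y=-\kappa\lambda^k$ in Lemma 2 shows that the index on the good branch is
$$g(k)=\frac{\theta_kN_k}{E_k},\qquad N_k=\sum_{j=1}^k(j+\kappa s_j),\qquad E_k=\omega D=1+q\sum_{j=1}^{k-1}j\lambda^j .$$
Since $s_j\le j$ and $q\sum_{j\le k}\lambda^{j-1}<1$,
$$S_k\le N_k\le S_k/\omega,\qquad q\sum_{j=1}^kj\lambda^{j-1}<E_k\le1+qS_k. \tag{4}$$
We also use the elementary bound $\lambda^{\lambda/\varepsilon}\ge1/e$.

**Lemma 4.**

(a) *In every state, $D>0$ and $W\le\zeta(\delta+G)/D$. On the bad branch, $D\ge G+\delta y$.*

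(b) *We have $N\ge\delta^2/4$ on the good branch, and on the bad branch if $\delta\ge2\lambda/\varepsilon$. In every state, $\delta\le8D+2\sqrt{W_+D}$.*

(c) *In every state, $W\lesssim1/(\omega q)+\zeta^2/G$.*

(d) $\omega S_k/(1+qS_k)\le g(k)\le2\sum_{j\le k}\sqrt{g(j)/\omega}$.

(e) *If $\omega\ge2/3$, then $g$ is strictly increasing.*

*Proof.* (a) Since $\kappa+y\ge0$, we have $N\le\delta(\delta+G)$. The claims about $D$ follow from its formulas above.

(b) On the good branch, $N\ge S_k$ and $1-y\ge1$, so $\delta^2\le2WD$.

On the bad branch with $\delta\ge2\lambda/\varepsilon$, we have $\lambda\kappa/\varepsilon^2\le\kappa\delta/\varepsilon$ and $\lambda y/\varepsilon^2\le\lambda^2/\varepsilon^2\le\delta^2/4$. Thus $N\ge\delta^2/4$ and $\zeta^2\le4WD$. Hence $\delta=\zeta+\delta y\le2\sqrt{WD}+D$.

On the bad branch with $\delta<2\lambda/\varepsilon$, we have $y\ge e^{-2}$, so $\delta\le e^2\delta y\le8D$.

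(c) On the bad branch, (a) and $\delta=\zeta+\delta y$ give $W\le\zeta^2/G+\zeta$.

On the good branch with $k\le1/\varepsilon$, (4) gives $E_k\ge qS_k/e$, so $W\le e/(\omega q)$. For $k>1/\varepsilon$, we have $E_k\ge E_{\lfloor1/\varepsilon\rfloor}\gtrsim1+q/\varepsilon^2\ge\omega G$. Then (a) and $\delta\le\zeta$ give $W\lesssim\zeta^2/G+\zeta$.

The claim follows from $\zeta\le G+\zeta^2/G$ and $G\le1/(\omega q)$.

(d) The lower bound follows from (4). The sequences $\theta_k$, $1/E_k$ and $N_k/S_k$ are nonincreasing, the last because $s_j/j$ is nonincreasing. Hence $g(j)\ge g(k)j^2/k^2$ for $j\le k$. Using also $g(k)\le(k+1)^2/\omega$, we get
$$\sum_{j\le k}\sqrt{g(j)/\omega}\ge\frac{k+1}2\sqrt{g(k)/\omega}\ge\frac{g(k)}2 .$$

(e) Direct substitution gives
$$\theta_kE_{k+1}-\theta_{k+1}E_k=q\lambda^k(E_k+k\theta_k)=q\lambda^k\omega(N_{k+1}-N_k).$$
So $g(k+1)>g(k)$ is equivalent to $\theta_{k+1}E_k>q\lambda^k\omega N_k$. This is clear for $\lambda=0$. Otherwise, (4) and Bernoulli's inequality give
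$$\frac{\theta_{k+1}E_k}{q\lambda^k}>\sum_{j\le k}j\big[\omega\lambda^{j-k-1}+(1-\omega)\lambda^j\big]\ge S_k+\varepsilon S_k\Big[\omega(k+1)-\frac{2k+1}3\Big].$$
For $\omega\ge2/3$, the right side is at least $S_k\ge\omega N_k$. ∎

Both examples use the following fact.

**Lemma 5.** *In any slot $t\ge n$, every set of at least $M/2$ devices contains $K$ devices of AoI at least $\lfloor n/2\rfloor$.*

*Proof.* At most $K$ devices have any given AoI smaller than $t$. So at most $(\lfloor n/2\rfloor-1)K\le M/2-K$ devices have AoI below $\lfloor n/2\rfloor$. ∎

### E. Proof of Theorem 4

**Upper bound.** Fix $T$. All averages below are finite because $\delta(t)\le t$. Let $\Lambda(t)$ be the positive part of the $K$-th largest index, and put
$$\ell=\langle\Lambda\rangle,\qquad w_i=\langle(W_i)_+\rangle,\qquad a_i=\langle u_i(W_i)_+\rangle .$$
The scheduling rule gives
$$w_i\le\ell+a_i,\qquad K\ell\le\sum_ia_i. \tag{5}$$
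By Lemma 1, $\langle D_i\rangle\le G_i+B_i\le2G_i$. Lemma 4(b) and Cauchy–Schwarz then give
$$\langle\delta_i\rangle\lesssim G_i+\sqrt{G_iw_i}. \tag{6}$$

We bound $a_i$ separately on the two branches. On the bad branch, Lemma 4(a) gives $W\le z\delta/(\omega G)+z/\omega$. By Lemma 1, these attempts contribute at most $2\langle\delta_i\rangle/(\omega_iG_i)+1/\omega_i$.

An attempt at AoI $k$ on the good branch ends a run of slots with indices $g(1),\dots,g(k)$, and these runs are disjoint. By Lemma 4(d) and Jensen's inequality, such attempts contribute at most $2\sqrt{w_i/\omega_i}$.

Using (6) and $\omega_iG_i\ge1$, we obtain $a_i\lesssim1/\omega_i+\sqrt{w_i/\omega_i}$. With the first part of (5), this implies
$$w_i\lesssim\ell+1/\omega_i,\qquad a_i\lesssim1/\omega_i+\sqrt{\ell/\omega_i}. \tag{7}$$
The second part of (5) is now a quadratic inequality in $\sqrt\ell$, which yields
$$K\ell\lesssim\sum_i\frac1{\omega_i}+\frac1K\Big(\sum_i\frac1{\sqrt{\omega_i}}\Big)^2\le2U. \tag{8}$$
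The last step uses $\big(\sum_i\omega_i^{-1/2}\big)^2\le\big(\sum_i1/\tau_i\big)\big(\sum_i\tau_i/\omega_i\big)$. Since $\sum_iG_i\le U$, (6)–(8) give
$$\sum_i\langle\delta_i\rangle\lesssim U+\sqrt{M\ell U}\lesssim\sqrt n\,U\le\tfrac73\sqrt n\,J^* .$$

**Lower bound.** The ratio is at least 1, so we may assume that $n$ is large. Take $\lceil M/2\rceil$ *fast* devices with $\alpha=\beta=\frac12$, and $\lfloor M/2\rfloor$ *slow* devices with $\alpha=\beta=1-\frac1{2n}$. Every device has $\omega=\frac12$, $\tau=n$ and $B\le n$. Thus $J^*\le U\le3nM$.

A fast device has index $\delta+\delta(\delta-1)/4$. By Lemma 5, $\Lambda(t)\gtrsim n^2$ for all $t\ge n$. By Lemma 4(c), a slow device has index $W\lesssim n+\delta^2/n$. After slot $n$, it can therefore be scheduled only when $\delta\gtrsim n^{3/2}$.

Its deliveries are thus spaced $\gtrsim n^{3/2}$ slots apart, so its average AoI is $\gtrsim n^{3/2}$. Hence $J_{\rm WL}\gtrsim Mn^{3/2}\gtrsim\sqrt n\,J^*$. ∎

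### F. Proof of Theorem 5

**Upper bound.** Here $U/M=B+n/\omega\ge G$. By Theorem 2, it suffices to show that
$$\langle\delta_i\rangle\lesssim G\log^2n+n/\omega. \tag{9}$$
By (7) and (8), $\ell\lesssim n^2/\omega$ and $w_i\lesssim n^2/\omega$. If $\omega G\le2$, then (9) follows from (6). Assume $\omega G>2$, which implies $\varepsilon<\frac12$ and $G\le2\kappa/\varepsilon$.

Let $V(t)$ be the smallest value of $\zeta$ among the scheduled devices. Lemma 1 gives $\langle V\rangle\le n/\omega$, and Lemma 4(c) gives
$$\sqrt{G\Lambda}\lesssim\frac1{\omega\varepsilon}+V. \tag{10}$$
Put $h=\lceil A\varepsilon^{-1}\log n\rceil$, where the absolute constant $A\ge3$ is fixed below. We split the states into two classes.

*Class 1: the bad branch with $k\le h$.* After a failure at AoI $d$, the device spends some number $r\le h$ of slots in this class before its next attempt or the horizon. Its ages in these slots are $d+1,\dots,d+r$. With $r'=\min\{r,\lceil1/\varepsilon\rceil\}$,
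$$\sum_{j\le r}(d+j)\le(r/r')^2\sum_{j\le r'}(d+j).$$
For $j\le r'$, we have $y=\lambda^j\ge1/8$, so $d+j\le8D$. Also $r/r'\lesssim\log n$. This class therefore contributes $\lesssim\langle D\rangle\log^2n\lesssim G\log^2n$ to $\langle\delta_i\rangle$.

*Class 2: all other states.* Here $y\le1/n$, $N\ge\delta^2/4$ and $D\le G+2\delta/n$. It follows that $\delta\le2\zeta$ and $\delta\lesssim\sqrt{GW}+W/n$.

By Lemma 1, the slots in which the device is scheduled contribute at most $2/\omega$. In the other slots $W\le\Lambda$, so (10) gives
$$\delta\le C_0\Big(\frac1{\omega\varepsilon}+V+\frac\Lambda n\Big), \tag{11}$$
where $C_0$ does not depend on $A$. If $\omega\le2/3$, then $1/(\omega\varepsilon)\le3G$, and averaging (11) proves (9).

Suppose $\omega>2/3$. If $\delta>3C_0/\varepsilon$, then (11) gives $\delta\lesssim V+\Lambda/n$, which suffices. Choose $A$ with $A\log2\ge3C_0$. In the remaining case $\delta\le3C_0/\varepsilon\le h$, the unscheduled device is on the good branch. We claim that $\delta\lesssim V$.

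Take any scheduled device and mark its variables with primes. Its index satisfies $W'\ge g(\delta)$. There are three cases.

- It is on the good branch. Then Lemma 4(e) gives $\zeta'\ge\delta'\ge\delta$.
- It is on the bad branch with $y'\ge\frac12$. Then Lemma 4(a) and (d) give $2\zeta'\ge W'\ge g(\delta)\gtrsim\min\{\delta^2,1/\varepsilon\}\gtrsim\delta$.
- It is on the bad branch with $y'<\frac12$. Then $k'>1/(2\varepsilon)$, so $\zeta'>1/(4\varepsilon)\gtrsim\delta$.

This proves the claim, and (9) follows.

**Lower bound.** Let $n$ be large, and take
$$1-\omega=n^{-1/2},\qquad\varepsilon=n^{-3/2},\qquad q=n^{-2}.$$
Then $J^*\le U\le4nM$. We show that $J_{\rm WL}\gtrsim Mn\log^2n$, and may assume $J_{\rm WL}\le Mn\log^2n$.

Let $\langle\!\langle\cdot\rangle\!\rangle$ denote $\langle\cdot\rangle$ averaged over devices. Take $T$ large, so that $\langle\!\langle\delta\rangle\!\rangle\le2n\log^2n$. Put
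$$h=\Big\lfloor\frac{\log n}{4\varepsilon}\Big\rfloor,\qquad d=16n\log^2n\le h .$$
Call a slot *regular* if at most $M/2$ devices are on the bad branch, and *calm* if at most $M/8$ are.

*Step 1: recent failures are not retried in regular slots.* In a regular slot $t\ge n$, Lemmas 5 and 4(d) give $\Lambda\gtrsim n^2$. A device on the bad branch with $k\le h$ and $\delta\le2h$ has $y\gtrsim n^{-1/4}$. By Lemma 4(a), its index is at most $\delta/y\lesssim n^{7/4}\log n$. It is therefore not scheduled.

*Step 2: most slots are calm.* On the bad branch, $\delta\le1/(2\varepsilon)$ implies $\theta\le\frac12$. Since $\langle1-\theta\rangle\le1-\omega$, the average fraction of devices on the bad branch is at most $2(1-\omega)+2\varepsilon\langle\!\langle\delta\rangle\!\rangle$. By Markov's inequality, the expected fraction $f$ of slots that are not calm satisfies $f\lesssim n^{-1/2}\log^2n$.

*Step 3: failures in calm slots occur often enough.* By Lemma 1, $\langle\!\langle uz\rangle\!\rangle\to1$. Attempts with $\delta>d$ contribute at most $2\langle\!\langle\delta\rangle\!\rangle/d\le\frac14$ to this average. Attempts with $\delta\le d$ in slots that are not calm contribute at most $fd/n$, which tends to 0 as $n\to\infty$.

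Thus attempts with $\delta\le d$ in calm slots $t\ge n$ contribute at least $\frac12$. By Step 1, they are all on the good branch. Since $\varepsilon d\to0$, each fails with probability $qs_\delta\ge q\delta/2\ge qz/2$. Such failures therefore occur at an expected rate of at least $q/4$ per device per slot.

*Step 4: these failures are expensive.* Condition on the history before a calm slot $t$ and on such a failure of device $i$ in slot $t$. Given the history, the channels are independent. Every other device on the good branch has belief at least $\omega$. Its channel is therefore BAD somewhere in $[t,t+h]$ with probability at most $1-\omega+qh$, which tends to 0.

A device cannot leave the good branch while its channel stays GOOD. By Markov's inequality, with probability at least $\frac12$, at most $M/4$ of these devices leave it. In that event, the slots $t+1,\dots,t+h$ are all regular. By Step 1, device $i$ is idle throughout them and accumulates a total AoI of at least $h^2/2$.

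These idle windows are disjoint for each device. Hence
$$\frac{J_{\rm WL}}M\ge\frac q4\cdot\frac12\cdot\frac{h^2}2\gtrsim n\log^2n .\qquad∎$$

## VI. Numerical Results

The table evaluates our formulas for a setting simulated in [1], namely $M=25$ and $\alpha=\beta=0.7$. No simulation is involved.

| $K$ | Lower bound $L$ | $J_{\rm RR}$ | $J_{\rm RR}/L$ |
|---|---|---|---|
| 1 | 637.5 | 950.0 | 1.49 |
| 5 | 140.7 | 201.3 | 1.43 |

For this channel, Theorem 3 shows that no policy removes more than one third of the AoI of Round Robin whenever $K$ divides $M$. The memory here is short, with $1/\varepsilon=5/3$, whereas the slow channels in our examples have $1/\varepsilon\ge n$. Theorems 4 and 5 are therefore consistent with the simulations of [1].

## VII. Conclusion

For hidden, nonnegatively correlated Gilbert–Elliott channels and $M/K\ge2$, the Whittle-like index policy loses a worst-case factor $\Theta(\sqrt{M/K})$, or $\Theta(\log^2(M/K))$ when the channels are identical. A weighted myopic index reduces the loss to at most $7/3$. For identical channels with $K$ dividing $M$, Round Robin is already within a factor $2-\omega$.

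The constants in Theorems 4 and 5 are not optimized, and we do not know whether $7/3$ is tight for the weighted myopic policy. Our results also leave open the worst-case ratio of the exact Whittle's index policy in this model.
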